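# A SHORT PROOF OF EXACT PENALIZATION FOR MULTICOMPOSITE NONCONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the exact penalty theorem of Cui, He, and Pang for directional stationary points of multicomposite problems, a class that includes the training of deep neural networks with nonsmooth activations. The proof tests stationarity along a path on which all layer residuals are multiplied by $1-t$. The penalty is affine on this path, so its directional derivative never has to be expanded. One inequality then yields both feasibility and stationarity for the original problem, with a best possible penalty threshold. We also correct an index range in the published statement: a bound on the last layer is used in the original proof but omitted from the hypotheses, and an example shows that it cannot be dropped.

**Key words.** deep neural network, multicomposite optimization, exact penalization, directional stationarity

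**AMS subject classifications.** 90C26, 49J52

## 1. Introduction.

A feed-forward neural network maps an input $u^0=x$ to an output $u^L$ through the recursion

$$u^\ell=\sigma_\ell\big(W^\ell u^{\ell-1}+w^\ell\big),\qquad \ell=1,\dots,L, \tag{1.1}$$

where each activation $\sigma_\ell$ acts componentwise. With piecewise affine activations, the training loss is in general neither convex nor differentiable in the weights. One way to undo the nesting in (1.1) is to treat the vectors $u^\ell$ as free variables and to penalize the residuals of the $L$ equations in the $\ell_1$-norm. Cui, He, and Pang [1, Theorem 2.1] justified this device at the level of directional stationary points. Under boundedness conditions, and beyond a finite value of the penalty parameter, such a point of the penalized problem has zero residuals and is stationary for the original problem.

The proof in [1] splits the residuals into three index sets according to their signs and expands the directional derivative of the penalty over these sets. It rules out a nonzero residual in the last layer, and then in each earlier layer by backward induction, with a new direction for each layer. A further recursive calculation transfers stationarity to the original problem. Jin, Wang, and Chen [5, 6] treat Tikhonov-regularized models with shared parameters and connections across layers, and also obtain converse and second-order results. Their feasibility argument, written out for approximate stationary points in [6, Lemma 2.1], moves a whole layer at a time but retains the index sets and the backward induction.

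There is also a general theory in which infeasible stationary points are excluded by requiring the penalty to decrease at a uniform rate; see [3], [2, Chapter 9], and [4, Theorem 2]. That requirement must be verified for each class of problems. Dolgopolik and Fominyh [4] verify it for control systems that are differentiable in the state, using a resolvent estimate. In a related direction, Mohammadi [8, Corollary 3.6] derives a penalty result for composite functions from a subderivative analysis of distance penalties.

Our aim is a direct proof of the theorem in [1]. We multiply all the residuals by $1-t$ and run the network forward. The penalty is then multiplied by exactly $1-t$, whatever the signs of the residuals and however the weights move. Holding the weights fixed gives feasibility, and letting them move gives stationarity. This removes the index sets, the derivative formula for the penalty, the backward induction, and the separate calculation for stationarity. What remains is a one-line chain rule and a scalar linear recursion.

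The path has precedents in numerical methods. Contracting all gaps in the dynamics by a common factor is the forward pass of the optimal control solver of Mastalli et al. [7]. For fixed weights, the tangent to the path is Pang's Newton direction [9] for the layer equations. Comparing the decrease of a penalty with the Lipschitz growth of the loss is the classical principle behind [3, 4]. The contribution here is to use this one path to obtain both feasibility and stationarity in the multicomposite theorem.

Section 2 contains the theorem, its proof, and its specialization to (1.1). Section 3 gives two examples, one on the hypotheses and one on the threshold.

## 2. Exact penalization of the multicomposite problem.

We keep the setting of [1]. For $\ell=1,\dots,L$, the data are a map $\psi^\ell:\mathbb R^{N_{z;\ell}+N_{\ell-1}}\to\mathbb R^{N_\ell}$ and a closed convex set $\mathcal Z^\ell\subseteq\mathbb R^{N_{z;\ell}}$. For $s=1,\dots,S$, they are an input $x^s\in\mathbb R^{N_0}$ and a loss $\varphi_s:\mathbb R^{N_L}\to\mathbb R$. Put $\mathcal Z\triangleq\prod_{\ell=1}^L\mathcal Z^\ell$, and let $U(z)=(U^{s;\ell}(z))$ be the forward pass

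$$U^{s;0}(z)\triangleq x^s,\qquad U^{s;\ell}(z)\triangleq\psi^\ell\big(z^\ell,U^{s;\ell-1}(z)\big). \tag{2.1}$$

The multicomposite problem is

$$\underset{z\in\mathcal Z}{\textbf{minimize}}\quad F(z)\triangleq\frac1S\sum_{s=1}^S\varphi_s\big(U^{s;L}(z)\big). \tag{2.2}$$

Its penalized form, with $\rho>0$, free variables $u^{s;\ell}\in\mathbb R^{N_\ell}$ for $\ell\ge1$, and $u^{s;0}=x^s$, is

$$\underset{z\in\mathcal Z;\,u}{\textbf{minimize}}\quad \zeta_\rho(z;u)\triangleq\frac1S\sum_{s=1}^S\left[\varphi_s(u^{s;L})+\rho\sum_{\ell=1}^L\big\|u^{s;\ell}-\psi^\ell(z^\ell,u^{s;\ell-1})\big\|_1\right]. \tag{2.3}$$

We write $\|\bullet\|$ for the Euclidean norm, $\mathbb B(r)$ for the closed Euclidean ball of radius $r$ about the origin, and $f'(x;v)$ for the one-sided directional derivative. A point $\bar x$ of a convex set $\mathcal X$ is *d-stationary* for $f$ on $\mathcal X$ if $f'(\bar x;x-\bar x)\ge0$ for every $x\in\mathcal X$.

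A map is *B-differentiable* if it is locally Lipschitz and directionally differentiable. Finite convex functions, norms among them, are B-differentiable. The only calculus we need is the standard chain rule (cf. [10]): if $f$ is B-differentiable and $c(t)=c(0)+tv+o(t)$ as $t\downarrow0$, then

$$f(c(t))=f(c(0)+tv)+o(t)=f(c(0))+t\,f'(c(0);v)+o(t). \tag{2.4}$$

The first equality holds by the Lipschitz property and the second by the definition of $f'$. In particular, compositions of B-differentiable maps are B-differentiable. Under the hypotheses below, this applies to $U$, $F$, and $\zeta_\rho$.

Before stating the theorem, we explain how it contains the result of [1]. That paper assumes that $\psi^\ell(z^\ell,\bullet)'(u;\bullet)$ has a Lipschitz modulus $\mathrm{Lip}_\ell$ that is uniform over all $u$ and over $z^\ell$ in any given compact set. Since a directional derivative vanishes in the zero direction, this gives (2.5) below with $\mathcal S^\ell=\mathbb B(r)$. For that choice, (S1) and (S2) are the boundedness conditions of [1], and $\rho_r$ depends only on $r$ and the data.

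One index range needs correction. The assumptions on $\psi^\ell$ and condition (S1) are printed in [1] for $\ell=1,\dots,L-1$. The proof there, however, applies the chain rule to $\psi^L$ and uses $\mathrm{Lip}_L$ at $\bar z^L$; see the threshold [1, (2.9)]. Read literally, the printed statement is false, as subsection 3.1 shows. It can be repaired by extending the range to $\ell=L$. It can also be repaired by leaving (S1) as printed and asking that $\psi^L$ satisfy the assumptions with a modulus valid on all of $\mathcal Z^L$. The theorem covers both versions, with $\mathcal S^L=\mathbb B(r)$ and $\mathcal S^L=\mathcal Z^L$, respectively. It needs no bound on the first layer.

**THEOREM 2.1.** *Let each $\mathcal Z^\ell$ be closed and convex, each $\varphi_s$ convex, and each $\psi^\ell$ B-differentiable. For $\ell=2,\dots,L$, let the set $\mathcal S^\ell\subseteq\mathbb R^{N_{z;\ell}}$ and the constant $\mathrm{Lip}_\ell>0$ satisfy*

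$$\big\|\psi^\ell(z^\ell,\bullet)'(u;v)\big\|\le\mathrm{Lip}_\ell\,\|v\|\qquad\text{for all }z^\ell\in\mathcal S^\ell\text{ and }u,v\in\mathbb R^{N_{\ell-1}}. \tag{2.5}$$

*Given $r>0$, let $\mathrm{Lip}_\varphi>0$ be a common Lipschitz modulus of $\varphi_1,\dots,\varphi_S$ on $\mathbb B(2r)$, and set*

$$\rho_r\triangleq\mathrm{Lip}_\varphi\,\max_{1\le\ell\le L}\ \prod_{k=\ell+1}^L\mathrm{Lip}_k, \tag{2.6}$$

*where an empty product equals $1$. Let $\rho>\rho_r$, and let $(\bar z,\bar u)$ be a d-stationary point of* (2.3) *such that*

(S1) $\bar z^\ell\in\mathcal S^\ell$ *for* $\ell=2,\dots,L$, *and*

(S2) $\bar u^{s;L}\in\mathbb B(r)$ *for* $s=1,\dots,S$.

*Then*

(a) $\bar u^{s;\ell}=\psi^\ell(\bar z^\ell,\bar u^{s;\ell-1})$ *for all $s$ and $\ell$;*

(b) *$\bar z$ is a d-stationary point of* (2.2);

(c) *if $(\bar z,\bar u)$ is a local minimizer of* (2.3), *then $\bar z$ is a local minimizer of* (2.2).

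*Proof.* Denote the residuals and their average size by

$$e^{s;\ell}\triangleq\bar u^{s;\ell}-\psi^\ell(\bar z^\ell,\bar u^{s;\ell-1}),\qquad E\triangleq\frac1S\sum_{s=1}^S\sum_{\ell=1}^L\|e^{s;\ell}\|_1 .$$

Step 1 derives an inequality for each $z\in\mathcal Z$. Step 2 uses it with $z=\bar z$, and Step 3 with $z$ arbitrary.

*Step 1.* Fix $z\in\mathcal Z$. For $t\in[0,1]$, let $z(t)\triangleq\bar z+t(z-\bar z)$ and

$$u^{s;0}(t)\triangleq x^s,\qquad u^{s;\ell}(t)\triangleq\psi^\ell\big(z^\ell(t),u^{s;\ell-1}(t)\big)+(1-t)\,e^{s;\ell}. \tag{2.7}$$

Then $u(0)=\bar u$. By (2.4), applied to one layer after another, $u(t)$ has a right derivative $v=(v^{s;\ell})$ at $t=0$. The residuals of $(z(t),u(t))$ are $(1-t)e^{s;\ell}$, so

$$\zeta_\rho(z(t);u(t))=g(t)+(1-t)\rho E,\qquad\text{where}\quad g(t)\triangleq\frac1S\sum_{s=1}^S\varphi_s\big(u^{s;L}(t)\big).$$

Take right derivatives at $t=0$ using (2.4). Since $z\in\mathcal Z$ and $u$ is unconstrained, d-stationarity gives

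$$0\le\zeta_\rho'\big((\bar z;\bar u);(z-\bar z;v)\big)=g'_+(0)-\rho E. \tag{2.8}$$

*Step 2.* Take $z=\bar z$. Differentiating (2.7) gives $v^{s;1}=-e^{s;1}$ and, for $\ell\ge2$, by (2.5) and (S1),

$$\|v^{s;\ell}\|=\big\|\psi^\ell(\bar z^\ell,\bullet)'(\bar u^{s;\ell-1};v^{s;\ell-1})-e^{s;\ell}\big\|\le\mathrm{Lip}_\ell\,\|v^{s;\ell-1}\|+\|e^{s;\ell}\|.$$

By (S2), this recursion, and $\|\bullet\|\le\|\bullet\|_1$,

$$\varphi_s'(\bar u^{s;L};v^{s;L})\le\mathrm{Lip}_\varphi\|v^{s;L}\|\le\mathrm{Lip}_\varphi\sum_{\ell=1}^L\Big(\prod_{k=\ell+1}^L\mathrm{Lip}_k\Big)\|e^{s;\ell}\|\le\rho_r\sum_{\ell=1}^L\|e^{s;\ell}\|_1 .$$

Averaging over $s$ yields $g'_+(0)\le\rho_rE$. Hence $0\le(\rho_r-\rho)E$ by (2.8), and so $E=0$. This is (a).

*Step 3.* Let $z\in\mathcal Z$ be arbitrary. Since the residuals vanish, (2.7) is the forward pass (2.1) at $z(t)$, and $g(t)=F(z(t))$. Thus (2.8) reads $F'(\bar z;z-\bar z)\ge0$, which is (b).

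Finally, $U$ is continuous and $U(\bar z)=\bar u$. If $(\bar z,\bar u)$ is a local minimizer of (2.3), then for all $z\in\mathcal Z$ near $\bar z$,

$$F(z)=\zeta_\rho(z;U(z))\ge\zeta_\rho(\bar z;\bar u)=F(\bar z).$$

This is (c). ∎

Convexity of the losses was used only to make them B-differentiable, so the theorem holds for all B-differentiable losses. It also remains true when a B-differentiable regularizer $p(z)$ is added to both objectives, as noted in [1] for convex $p$. One includes $p(z(t))$ in $g(t)$, and this term is constant in Step 2.

### 2.1. Specialization to the network (1.1).

Let $z^\ell=(W^\ell,w^\ell)$ and $\psi^\ell(z^\ell,u)=\sigma_\ell(W^\ell u+w^\ell)$, where each $\sigma_\ell$ is continuous and piecewise affine with finitely many pieces. Then $\sigma_\ell$ is globally Lipschitz and $\psi^\ell$ is B-differentiable. With $\mathcal Z^\ell=\mathcal W^\ell\times\Omega^\ell$, we recover [1, Corollary 2.2]. The verification of (S2) below follows the argument given there.

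**COROLLARY 2.2.** *Let the sets $\mathcal W^\ell$ be compact and convex and the sets $\Omega^\ell$ closed and convex. Let $\sigma_L$ be bounded, and let each $\varphi_s$ be convex with bounded level sets. Then there is $\bar\rho>0$ such that, for $\rho>\bar\rho$, conclusions* (a)–(c) *hold at every d-stationary point of* (2.3).

*Proof.* Since $\sigma_\ell$ is Lipschitz and $\mathcal W^\ell$ is bounded, (2.5) holds with $\mathcal S^\ell=\mathcal Z^\ell$ and a suitable $\mathrm{Lip}_\ell$. Thus (S1) is automatic.

Let $(\bar z,\bar u)$ be d-stationary for some $\rho>0$, and put $a^s\triangleq\psi^L(\bar z^L,\bar u^{s;L-1})$. Varying $u^{s;L}$ alone shows that $\bar u^{s;L}$ is d-stationary for the convex function $\varphi_s+\rho\|\bullet-a^s\|_1$, and therefore minimizes it. Consequently $\varphi_s(\bar u^{s;L})\le\varphi_s(a^s)$. Because $\sigma_L$ is bounded, the right side has an upper bound independent of $\rho$ and of the point. The level sets being bounded, (S2) holds with one fixed $r$. Take $\bar\rho=\rho_r$. ∎

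## 3. Two examples.

In both examples there is one sample and all variables are scalars. We drop the index $s$ and write layer indices as subscripts on the variables.

### 3.1. The condition on the last layer.

Let $L=2$, $x=1$, $\mathcal Z^1=\{1\}$, $\mathcal Z^2=\mathbb R$, $\varphi(u)=|u|$, and

$$\psi^1(z,u)=\psi^2(z,u)=(zu)_+,\qquad\text{where } a_+\triangleq\max(a,0).$$

Both layers are B-differentiable, and $\psi^\ell(z,\bullet)'(u;\bullet)$ is Lipschitz with modulus $|z|$. Hence the regularity assumptions of [1] hold for both. On $\mathcal Z$ we have $F(z)=(z_2)_+$. For $\rho\ge1$ and $z_2\ge\rho$,

$$\zeta_\rho(z;u)=|u_2|+\rho\,|u_2-(z_2u_1)_+|+\rho\,|u_1-1|\ \ge\ (z_2u_1)_++\rho(1-u_1)\ \ge\ \rho .$$

The value $\rho$ is attained at $\bar z=(1,2\rho)$, $\bar u=(0,0)$. This point is therefore a local minimizer of (2.3), and in particular it is d-stationary. It satisfies $|\bar z_1|\le1$ and $|\bar u_2|\le1$, which are conditions (S1) and (S2) as printed in [1] with $r=1$.

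Nevertheless, $\bar u_1\ne1=\psi^1(\bar z_1,x)$, and $F'(\bar z;(0,-1))=-1$. All three conclusions fail, for every $\rho\ge1$. Some control of the last layer is thus necessary.

### 3.2. Sharpness of the threshold.

Given positive constants $\mathrm{Lip}_\varphi,\mathrm{Lip}_2,\dots,\mathrm{Lip}_L$, let $\psi^1\equiv0$, $\psi^\ell(z,u)=\mathrm{Lip}_\ell\,u$ for $\ell\ge2$, and $\varphi(u)=\mathrm{Lip}_\varphi\,u$. Take $\mathcal S^\ell=\mathcal Z^\ell=\{0\}$. The residuals $e_1,\dots,e_L$ form a linear coordinate system for $u$, in which

$$\zeta_\rho=\sum_{\ell=1}^L\big(c_\ell\,e_\ell+\rho\,|e_\ell|\big),\qquad c_\ell\triangleq\mathrm{Lip}_\varphi\prod_{k=\ell+1}^L\mathrm{Lip}_k .$$

Choose $m$ with $c_m=\rho_r$, and let $\rho=\rho_r$. Then $\zeta_\rho\ge0$, with equality when $e_m=-\varepsilon$ and the other residuals vanish. For small $\varepsilon>0$, this is a global minimizer of (2.3) that satisfies (S1) and (S2) but violates (a). Hence the requirement $\rho>\rho_r$ cannot be weakened to $\rho\ge\rho_r$, and no smaller threshold depending only on these constants is valid.
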